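# Sum, minimum or zero: limits of circumnavigating a slowly drifting circle from boundary distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ agents must circumnavigate, in a regular polygon, a circle whose centre and radius drift at no more than $a$ and $b$ times the agents' top speed. Some agents measure their distance to the boundary, and none measures its distance to the centre. We bound the smallest worst-case asymptotic error, relative to the radius, of any deterministic protocol. We assume that $a+b$ is small and that a satellite supplies a sufficiently accurate initial estimate.

With exact readings, one sensing agent gives an error of order $a+b$, two antipodal ones give $\min\{a,b\}$ to leading order, and three give zero. For two sensing agents we find the sharp leading constant for every placement, uniformly in $a/b$. A centre error $O(a)$ and a radius error $O(b)$ can be guaranteed together if and only if there are at least three sensing agents or an antipodal pair. For such a pair, relative noise $\sigma\le a^2$ in signed readings changes the order of the error to $\min\{a,b\}+\sqrt\sigma$.

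## I. INTRODUCTION

An algal bloom or an oil slick is carried by the current and also grows or shrinks. These two motions may have very different rates. It is therefore useful to know which of them limits the accuracy of a monitoring team, and how the answer depends on the number of sensors.

Fonseca, Wei, Johansson and Johansen [1] model the target as a circle with $|\dot c|\le\varepsilon_1$ and $|\dot r|\le\varepsilon_2$. One agent measures its distances to both the centre and the boundary. Under persistent excitation, they state error bounds $K_1\varepsilon_1$ for the centre and $K_2\varepsilon_2$ for the radius. They close by asking what can be done with boundary distances alone.

Their sequel [2], the closest earlier work, gives every agent a signed boundary sensor and fits a circle to three or more simultaneous readings. Its estimation error is proportional to the sampling interval. To our knowledge, neither a lower bound nor a guarantee with fewer than three boundary sensors is available for this problem.

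We supply both, for slow drift and a good initial estimate. Two readings never determine a circle. Nevertheless, two antipodal sensing agents can cancel the effect of either drift, so that only the slower one matters. No protocol cancels both, and no other pair cancels the drift of the centre. Two sensors therefore recover the separate bounds of [1] exactly when the team has an even number of agents.

Distance-based tracking of a moving point is studied in [3], [4], [5], and the following of unsteady boundaries in [6]. Our readings have the form of pseudoranges, with the radius acting as a drifting clock offset. Cramér–Rao bounds for stochastic clock models appear in [7], [8]. Here the drift is adversarial, and the bounds cover all motions that achieve the formation. We borrow Bancroft's reduction of pseudorange equations to one scalar equation [9], the differencing of range rates familiar from Doppler localisation [10], and the two-point argument of optimal recovery [11].

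Section II collects two elementary tools and Section III states the problem. Section IV gives the protocols and proves the bounds. Section V contains examples, and Section VI concludes.

**Notations.** The plane is $\mathbb C$, with inner product $z\cdot w=\operatorname{Re}(z\bar w)$. Derivatives of Lipschitz functions are taken almost everywhere. Unless stated otherwise, constants in $O(\cdot)$ depend only on $n$.

## II. PRELIMINARIES

A circle is a pair $Z=(c,r)$. We use the norm $\|Z\|=|c|+|r|$, so that $\|Z-Z'\|$ is the Hausdorff distance between the two discs.

The gradient of $|z|$ is $z/|z|$. Its derivative is $1/|z|$ times the orthogonal projection onto the direction $iz$. Hence, for $|v|=1$, $u=\pm iv$ and $|c|\le1/2$,

$$|v-c|=1-c\cdot v+O(|c|^2),\qquad \frac{v-c}{|v-c|}=v-(c\cdot u)u+O(|c|^2). \tag{1}$$

If two circles $Z',Z''$ receive the same estimate $\hat Z$, then

$$\max\{\|\hat Z-Z'\|,\|\hat Z-Z''\|\}\ge\tfrac12\|Z'-Z''\|. \tag{2}$$

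## III. PROBLEM STATEMENT

There are $n\ge2$ agents with positions $p_j$ and speed limit $|\dot p_j|\le u_{\max}$, as in Remark 2 of [1]. Put

$$a=\varepsilon_1/u_{\max}>0,\qquad b=\varepsilon_2/u_{\max}>0,\qquad \varepsilon=a+b,$$

and rescale time so that $u_{\max}=1$. A *target* is a Lipschitz path $Z(t)=(c(t),r(t))$, $t\ge0$, with $r>0$, $|\dot c|\le a$ and $|\dot r|\le b$.

The agents in a fixed nonempty set $S$ are sensing agents. Their signed readings are

$$s_j=|p_j-c|-r,\qquad j\in S.$$

The sensor of [2] returns $s_j$, and the boundary sensor of [1] returns $|s_j|$. Theorem 1 holds for either sensor, because its lower bounds allow $s_j$ and its protocols need only $|s_j|$.

A satellite supplies $\hat Z(0)$ with $\|\hat Z(0)-Z(0)\|\le\delta_0\hat r(0)$. The agents start at the vertices of a regular polygon inscribed in $\hat Z(0)$.

A *protocol* is a deterministic causal rule that produces the agents' motion and a continuous estimate $\hat Z=(\hat c,\hat r)$. It may use $a$, $b$, $\hat Z(0)$ and all past positions and readings. We require the closed loop to have a unique solution for each target. Thus, if a second target has the same initial data and gives the same readings along a run, it produces the same run.

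Let $\beta_j$ be the counterclockwise angle from $p_j-\hat c$ to $p_{j+1}-\hat c$, with indices modulo $n$.

**Definition 1.** A protocol *circumnavigates* if, for every target and every $j$, as $t\to\infty$,

$$|p_j-\hat c|/\hat r\to1,\qquad \beta_j\to2\pi/n,\qquad \arg(p_j-\hat c)\to+\infty. \tag{3}$$

Its *error* is

$$J=\sup\ \limsup_{t\to\infty}\frac{\|\hat Z(t)-Z(t)\|}{r(t)},$$

where the supremum is over targets and admissible initial data.

**Problem 1.** Determine $J^*(S)$, the infimum of $J$ over circumnavigating protocols.

For two sensing agents that are $m$ places apart, $1\le m\le n/2$, we write

$$\psi=\frac{\pi m}{n},\qquad \lambda=\min\Big\{a,\ \frac{b+a\cos\psi}{\sin\psi}\Big\}. \tag{4}$$

The pair is *antipodal* if $\psi=\pi/2$. In that case $\lambda=\min\{a,b\}$.

## IV. MAIN RESULTS

We first design the protocols. They run in cycles $k=0,1,\dots$. Cycle $k$ starts at time $t_k$, with the agents in a regular polygon inscribed in $\hat Z_k$. Put

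$$\delta_k=\|\hat Z_k-Z(t_k)\|/\hat r_k,\qquad h_k=\varepsilon/(k+1).$$

Within a cycle we choose the origin and the units so that $\hat Z_k=(0,1)$. Length and time are scaled together, so speeds are unchanged. We write $h=h_k$, $c=X+iY$ and $r=1+\rho$.

Each cycle has two stages. In the *measuring stage*, $\hat Z$ is frozen while the agents compute a new circle $\bar Z=(\bar X+i\bar Y,1+\bar\rho)$. In the *correcting stage*, $\hat Z$ moves straight to $\bar Z$ with $\|\dot{\hat Z}\|=1$. The polygon follows without turning, so no agent exceeds unit speed.

The measuring stage uses *probes*. In a probe, a sensing agent at the unit vector $v$ moves for time $h$ with velocity $u=\pm iv$, and then returns. Let $s$ be its initial reading, and let $q$ be the change in its reading over the first leg, divided by $h$.

Suppose that $|c|+|\rho|\le\delta$ at the start of the probe, with $\delta$ small. Since

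$$\dot s=\frac{p-c}{|p-c|}\cdot(\dot p-\dot c)-\dot r,$$

the expansions (1) give

$$\begin{aligned}s&=-c\cdot v-\rho+O(\delta^2),\\ q&=-c\cdot u-d\cdot v-d_0+O(\delta^2+\varepsilon\delta+h).\end{aligned} \tag{5}$$

Here $d=d_1+id_2$ and $d_0$ are the averages of $\dot c$ and $\dot r$ over the first leg. They satisfy $|d|\le a$ and $|d_0|\le b$, and they are the same for agents that probe simultaneously. Below, $\approx$ denotes equality up to the remainders in (5).

The signs can be recovered from unsigned readings. Immediately before and after the first leg, the agent moves radially out and back at unit speed, taking time $h$ for each excursion. Its signed reading strictly increases and then strictly decreases. A continuous, strictly monotone function of known direction is determined by its absolute value. So $s$ and $q$ are known, and a complete probe takes time $4h$.

*One sensing agent.* Choose the axes so that it is at $v=1$. It probes with $u=i$ and obtains $q_1$. The polygon then turns through $\pi/2$ at unit speed. The agent, now at $v=i$, probes with $u=-1$ and obtains $s_2,q_2$. Set

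$$\bar X=q_2,\qquad \bar Y=-q_1,\qquad \bar\rho=-s_2-\bar Y.$$

The centre moves by at most $a\pi/2$ during the turn. Up to the remainders in (5), the three errors are therefore at most $\varepsilon$, $N\varepsilon$ and $N\varepsilon$, where $N=1+\pi/2$.

*Two sensing agents.* Choose the axes so that they are at $v_\pm=e^{\pm i\psi}$. If they probe in the same rotational sense, $u_\pm=iv_\pm$, then

$$\frac{q_+-q_-}{2\sin\psi}\approx X-d_2. \tag{6}$$

If they probe in opposite senses, $u_\pm=\pm iv_\pm$, then

$$\frac{q_++q_-}{2\sin\psi}\approx X-\frac{d_0+d_1\cos\psi}{\sin\psi}. \tag{7}$$

They use (6) if $\lambda=a$ and (7) otherwise, and take its left side as $\bar X$. From the initial readings they compute

$$\bar Y=\frac{s_--s_+}{2\sin\psi},\qquad \bar\rho=-\frac{s_++s_-}{2}-\bar X\cos\psi.$$

Up to the remainders, the three errors are at most $\lambda$, $0$ and $\lambda\cos\psi$. The stage ends with a counterclockwise turn of the polygon through the angle $h$, at unit speed.

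*Three or more sensing agents.* Three of them probe together and solve $s_j=-(\bar X+i\bar Y)\cdot v_j-\bar\rho$. This system is invertible because three points of a circle are not collinear. The polygon then turns through $h$ as before.

In all cases the measuring stage lasts at most $T+8h_k$. Let $\Delta_k$ be the value of $\|\bar Z-Z\|$ at its end. For small $\delta_k$ and $\varepsilon$, we have shown that

$$\Delta_k\le B+O(\omega_k),\qquad \omega_k=(\delta_k+B)(\delta_k+\varepsilon)+h_k, \tag{8}$$

with the following values.

| Sensing agents | $B$ | $T$ |
|---|---|---|
| one | $(N+\sqrt{1+N^2})\,\varepsilon$ | $\pi/2$ |
| two | $(1+\cos\psi)\lambda$ | $0$ |
| three or more | $0$ | $0$ |

In each row, $\varepsilon T\le B\le6\varepsilon$.

**Theorem 1.** *For each $n\ge2$ there are $\delta_0,\varepsilon_0,C>0$ such that the following hold for all $a,b>0$ with $\varepsilon=a+b\le\varepsilon_0$.*

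*(i) If $|S|=1$, then*
$$2(1-C\varepsilon)(a+b)\le J^*(S)\le7(a+b).$$

*(ii) If $|S|=2$, then*
$$(1-C\varepsilon)(1+\cos\psi)\lambda\le J^*(S)\le(1+C\varepsilon)(1+\cos\psi)\lambda.$$
*In particular, $J^*(S)=(1+O(\varepsilon))\min\{a,b\}$ for an antipodal pair.*

*(iii) If $|S|\ge3$, then $J^*(S)=0$.*

Item (iii) is essentially the triangulation of [2] and is included for completeness.

*Proof.* There are four parts. The first bounds the error of our protocols and the second shows that they circumnavigate. The last two prove the lower bounds.

**1) Error of the protocols.** The correcting stage takes time

$$\ell_k=\|\bar Z-\hat Z_k\|\le\delta_k+\varepsilon(T+8h_k)+\Delta_k=O(\delta_k+B+h_k).$$

Meanwhile the target moves by at most $\varepsilon\ell_k$ in norm. The new estimated radius is at least $1-\ell_k$. By (8), there is $C_1=C_1(n)$ such that

$$\delta_{k+1}\le\frac{\Delta_k+\varepsilon\ell_k}{1-\ell_k}\le B+C_1\omega_k \tag{9}$$

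whenever $\delta_k$ and $\varepsilon$ are below a threshold depending only on $n$.

Choose $\delta_0\le1/(4C_1)$ below that threshold, and $\varepsilon_0\le\delta_0/(24+2C_1)$. If the relative error at the start of cycle $k$ is at most this satellite tolerance $\delta_0$, then $h_k\le\varepsilon$ gives

$$\delta_{k+1}\le\tfrac12\delta_k+2B+C_1h_k\le\delta_0.$$

By induction this holds in every cycle.

Put $\bar h=\limsup h_k$. It is zero here, but we keep it for Theorem 2. The last inequality gives $\limsup\delta_k\le4B+2C_1\bar h$, and hence $\limsup\omega_k=O(\varepsilon B+\bar h)$. By (8) and (9), both $\limsup\delta_k$ and $\limsup\Delta_k$ are at most $B+O(\varepsilon B+\bar h)$.

By convexity of the norm, throughout cycle $k$,

$$\|\hat Z-Z\|\le\max\{\delta_k+\varepsilon(T+8h_k),\ \Delta_k\}+\varepsilon\ell_k.$$

For large $k$, the true radius is $1+O(\varepsilon)$ throughout the cycle. Therefore

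$$J\le(1+O(\varepsilon))(B+\varepsilon T)+O(\bar h). \tag{10}$$

Since $N+\sqrt{1+N^2}+\pi/2<6.91$, all three upper bounds follow once $\varepsilon_0$ is small.

**2) Circumnavigation.** In the original units, cycle $k$ lasts at least $h_k\hat r_k\ge h_kr(t_k)/2$. The radius is bounded away from zero on bounded time intervals, and $\sum h_k=\infty$. Hence $t_k\to\infty$.

Each cycle turns the polygon counterclockwise through at least $h_k$. A probing agent leaves its vertex by only $O(h_k\hat r_k)$. This proves (3).

**3) Lower bound for one sensing agent.** Take any circumnavigating protocol. Run it on the stationary target $Z^0=(0,1)$, with an exact satellite estimate. Call a target a *twin* if it starts at $Z^0$ and gives the same signed readings along this run. All twins receive the same estimate.

If $J\ge2\varepsilon$, there is nothing to prove. Otherwise, by (3), there is $t_*$ such that the sensing agent's position satisfies

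$$\big||p|-1\big|\le K\varepsilon\qquad(t\ge t_*), \tag{11}$$

with $K=3$. The construction below works for any fixed $K$, with constants depending on $K$.

Put $v=p/|p|$, so that $|\dot v|\le1+O(\varepsilon)$. Let $w$ be an accumulation point of $v(t)$ as $t\to\infty$. For $|\mu|\le1$ define

$$c=\mu(av+bw),\qquad r=1+|p-c|-|p|.$$

This circle gives the reading $|p|-1$, as $Z^0$ does. At fixed $\mu$, we have $|\dot c|\le|\mu|a(1+O(\varepsilon))$.

To bound $\dot r$, put $z=p-\mu av$. Then $|z|=|p|-\mu a$, $|\dot z|\le1+O(\varepsilon)$, and

$$r=1-\mu a+|z-\mu bw|-|z|.$$

The gradient of this expression in $z$ is the difference of the unit vectors along $z-\mu bw$ and $z$. By Section II, its norm is at most $|\mu|b(1+O(\varepsilon))$. Hence $|\dot r|\le|\mu|b(1+O(\varepsilon))$.

For a suitable $C_2$, both speed bounds hold with a uniform positive margin when $|\mu|\le\mu_*=1-C_2\varepsilon$. The derivatives of $c$ and $r$ in $\mu$ are bounded. We may therefore follow $Z^0$ until $t_*$, and then move $\mu$ slowly from $0$ to $\mu_*$ or to $-\mu_*$. This gives two twins $Z',Z''$.

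Along a sequence of times with $v\to w$, we have $c\to\mu\varepsilon w$ and $r\to1-\mu\varepsilon$. Thus

$$|c'-c''|\to2\mu_*\varepsilon,\qquad |r'-r''|\to2\mu_*\varepsilon. \tag{12}$$

Both radii are at most $1+\varepsilon$, so (2) gives the lower bound in (i).

**4) Lower bound for two sensing agents.** Again run the protocol on $Z^0$. We may assume $J<2\lambda$. Then $|\hat c|+|\hat r-1|\le2\lambda$ eventually, so the directions of $p_j$ and $p_j-\hat c$ differ by $O(\lambda)$. By (3), after some time $t_*$ the sensing agents satisfy

$$p_\pm=R_\pm e^{i(\theta\pm\phi)},\qquad |R_\pm-1|\le K\varepsilon,\qquad |\phi-\psi|\le K\lambda, \tag{13}$$

with an absolute constant $K$. Again the construction works for any fixed $K$. The speed limit gives

$$|\dot R_\pm|\le1,\qquad |\dot\theta|+|\dot\phi|=\max_\pm|\dot\theta\pm\dot\phi|\le1+O(\varepsilon). \tag{14}$$

We seek twins of the form $c=e^{i\theta}(X+iY)$, $r=1+\rho$, with $\rho$ small. The readings agree with those of $Z^0$ exactly when $|p_\pm-c|=R_\pm+\rho$. After squaring, these two equations become

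$$\rho=g_1Q-X\cos\phi,\qquad Y=g_2Q,\qquad Q=X^2+Y^2-\rho^2, \tag{15}$$

where

$$g_1=\frac{R_+^{-1}+R_-^{-1}}4,\qquad g_2=\frac{R_+^{-1}-R_-^{-1}}{4\sin\phi}.$$

The functions $g_1,g_2$ and their time derivatives are $O(1)$.

One degree of freedom remains. We use it to share the required motion between centre and radius in the ratio $a:b$. For a parameter $|\xi|\le\lambda$, impose

$$\frac baX-\rho=L\xi,\qquad L=\frac ba+\cos\psi. \tag{16}$$

With the first equation of (15), this reads

$$X=\frac{L\xi+g_1Q}{M},\qquad M=\frac ba+\cos\phi. \tag{17}$$

The definition (4) gives

$$\lambda\le a,\qquad \lambda\sin\psi/L\le a. \tag{18}$$

In particular, $\lambda/L=O(a)$ and $M=L(1+O(a))$. These facts make the following estimates uniform in $a/b$.

*Existence.* Regard $Q\in[-2\lambda^2,2\lambda^2]$ as a free variable. Define $X,Y,\rho$ by (17) and the first two equations of (15). Then

$$X=\xi+O(a\lambda),\qquad Y=O(\lambda^2),\qquad \rho=-\xi\cos\psi+O(a\lambda). \tag{19}$$

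Consequently $F=X^2+Y^2-\rho^2$ satisfies

$$F=\xi^2\sin^2\psi+O(a\lambda^2),\qquad \partial_QF=O(\lambda/L+\lambda)=O(a).$$

For small $\varepsilon$, the map $Q\mapsto F$ is a contraction of the interval into its interior. Its unique fixed point solves (15) and (16). By the implicit function theorem, the solution is smooth in $(R_+,R_-,\phi,\xi)$. At $\xi=0$ it is $Z^0$.

*Speeds.* Fix $\xi$. If $Q$ is also held fixed, the time derivatives of $X,Y,\rho$ are $O(\lambda/L+\lambda)=O(a)$, so that of $F$ is $O(a\lambda)$. Differentiating $Q=F$ then gives $\dot Q=O(a\lambda)$. Hence $\dot Y=O(a^2)$ and

$$\dot X=\frac{X\dot\phi\sin\phi+\frac{d}{dt}(g_1Q)}{M}=\frac{\xi\sin\psi}{L}\,\dot\phi+O(a^2).$$

By (14), (18) and (19), there is a constant $C_3$ such that

$$|\dot c|\le|\dot X|+|\dot Y|+|c||\dot\theta|\le\frac{|\xi|}{\lambda}a\big(|\dot\phi|+|\dot\theta|\big)+O(a^2)\le a\Big(\frac{|\xi|}{\lambda}+C_3\varepsilon\Big).$$

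This chain also bounds $|\dot X|$. So (16) gives

$$|\dot r|=\frac ba|\dot X|\le b\Big(\frac{|\xi|}{\lambda}+C_3\varepsilon\Big).$$

*Separation.* Both speed bounds hold with a uniform positive margin for $|\xi|\le\xi_*=(1-2C_3\varepsilon)\lambda$. The derivatives in $\xi$ are bounded, since the parameters range over a compact set. Follow $Z^0$ until $t_*$, and then move $\xi$ slowly from $0$ to $\pm\xi_*$. By (19), the two resulting twins eventually satisfy

$$|c'-c''|\ge2\lambda(1-O(\varepsilon)),\qquad |r'-r''|\ge2\lambda(\cos\psi-O(\varepsilon)). \tag{20}$$

Both radii are $1+O(\varepsilon)$, so (2) gives the lower bound in (ii). $\blacksquare$

We now return to the separate bounds requested in [1]. We require their constants to be independent of the drift rates, since otherwise they assert only that the errors are bounded.

**Corollary 1.** *Let $\delta_0$ be as in Theorem 1. The following are equivalent.*

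*(A) There is $K_0$ such that, for all sufficiently small $a,b>0$, some protocol guarantees $\beta_j\to2\pi/n$ and*

$$\limsup\frac{|\hat c-c|}{r}\le K_0a,\quad \limsup\frac{|\hat r-r|}{r}\le K_0b,\quad \limsup\frac{\big||p_j-\hat c|-\hat r\big|}{r}\le K_0b$$

*for every target and every $j$.*

*(B) Either $|S|\ge3$, or $S$ is an antipodal pair.*

*Thus (A) needs two sensing agents when $n$ is even and three when $n$ is odd.*

*Proof.* Theorem 1 shows that (B) implies (A). Conversely, assume (A), take $b=a^2$, and let $a$ be small. Two twins share the same $\hat r$, so their radii differ asymptotically by $O(K_0a^2)$.

If $|S|=1$, the run on $Z^0$ satisfies (11) with $K=3K_0$. By (12), there are twins whose radii differ by at least $a$ at arbitrarily late times. This is a contradiction.

If $S$ is a pair with $\cos\psi>0$, then $\lambda\ge a\cos\psi$. Hence (13) holds with $K$ depending only on $K_0$ and $n$. By (20), there are twins whose radii eventually differ by at least $a\cos^2\psi$. This is again a contradiction. $\blacksquare$

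Ever shorter probes rely on exact readings. Suppose now that each signed reading has an arbitrary error of magnitude at most $\sigma r(t)$, with $\sigma$ known. Let $J^*_\sigma(S)$ be the optimal error, with the worst case also taken over the noise.

**Theorem 2.** *Let $n$ be even and let $S$ be an antipodal pair with signed readings. There are $\delta_0,\varepsilon_0,C>0$, depending only on $n$, such that for $a,b>0$, $a+b\le\varepsilon_0$ and $0<\sigma\le a^2$,*

$$C^{-1}\big(\min\{a,b\}+\sqrt\sigma\big)\le J^*_\sigma(S)\le C\big(\min\{a,b\}+\sqrt\sigma\big).$$

*Proof.* **1) Upper bound.** Use the two-sensor protocol with constant $h_k=h=\sqrt\sigma\le\varepsilon$, omitting the radial excursions. Perform each probe as a rigid motion of the whole polygon. For (6), use a rotation, which changes the probe velocities by $O(h)$ and leaves (5) valid. For (7), we have $u_+=u_-=-1$, so use a translation and let $\hat c$ move with it.

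The polygon stays exactly regular and turns through $h$ per cycle, so (3) holds. The temporary translation adds $O(h)$ to the error. The noise adds $O(\sigma)$ to $s$ and $O(\sigma/h)=O(h)$ to $q$. Thus (8) still holds, and (10) gives $J=O(\min\{a,b\}+\sqrt\sigma)$.

**2) Lower bound.** Zero noise is allowed, so Theorem 1 gives $J\ge\frac12\min\{a,b\}$. It remains to show that $J\ge x$, where $x=\sqrt\sigma/A$ and $A\ge4$ is a large absolute constant.

Suppose $J<x$. On the noise-free run with target $Z^0$, write the sensing agents' positions as in (13). Eventually $R_\pm=1+O(x)$, $\cos\phi=O(x)$ and $|\dot\theta|\le2$, with absolute constants.

Consider $c=\xi e^{i\theta}$ and $r=1$, where $|\xi|\le x$. At fixed $\xi$, we have $|\dot c|\le2x\le a/2$. Moreover,

$$|p_\pm-c|^2-R_\pm^2=\xi^2-2R_\pm\xi\cos\phi=O(x^2).$$

For large $A$, the readings therefore differ from those of $Z^0$ by at most $\sigma$, and the noise can cancel the difference. Moving $\xi$ slowly from $0$ to $\pm x$ gives two targets with identical data and centres $2x$ apart. By (2), $J\ge x$, a contradiction. $\blacksquare$

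**Remark 1.** In part 4 of the proof of Theorem 1, $\xi$ can also be brought back to zero, in a time depending only on $n,a,b$. The twins can thus agree with $Z^0$ whenever a satellite passes. The lower bound in (ii) therefore survives exact periodic images, provided the revisit time is long enough in terms of $n,a,b$.

## V. EXAMPLES

The following examples are computed from the formulas rather than simulated.

First, let the team turn steadily at full speed on $Z^0$, with $p_\pm=e^{i(t\pm\psi)}$. For $|\xi|\le a$, the circle

$$c=\xi e^{it},\qquad r=\sqrt{1-2\xi\cos\psi+\xi^2}$$

passes through both sensing agents at all times. Its radius is constant and its centre has speed $|\xi|$. Steady turning is persistently exciting, yet it leaves a centre uncertainty of $a$, however small $b$ is. For an antipodal pair with $b<a$, the probe (7) reduces this uncertainty to about $b$.

Second, let $b=a/100$, which describes a patch that travels much faster than it grows. Theorem 1 gives the following values as $a\to0$.

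| Team | Sensing agents | $J^*/a$ |
|---|---|---|
| any $n$ | one | between 2.02 and 7.07 |
| $n=3$ | any pair | 0.883 |
| $n=4$ | adjacent pair | 1.707 |
| $n=4$ | antipodal pair | 0.010 |
| $n=5$ | best pair | 0.439 |
| $n=6$ | antipodal pair | 0.010 |
| $n=7$ | best pair | 0.292 |

Adding a fifth agent without a sensor to a team of four multiplies the optimal error by about 44, because the new polygon has no antipodal vertices.

## VI. CONCLUSIONS

We bounded the accuracy of circumnavigation from boundary distances, for slow drift and a sufficiently accurate initial estimate. With exact readings, one sensing agent is limited by the sum of the two drift rates and an antipodal pair by their minimum. Three sensing agents remove the asymptotic error. The two-sensor bound has a sharp leading constant for every placement.

The one-sensor bounds still differ by a factor of about 3.5, and the noisy bound is sharp only in order. Our probes also use instantaneous changes of velocity, as the single-integrator model permits. Sharp constants in those two cases, acceleration limits, fast targets and poor initial estimates remain to be treated.
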